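# A stability theorem for zigzag persistent homology via trimming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zigzag persistence diagram of a thresholded, time-dependent filtering function is discontinuous: an arbitrarily small perturbation can cut a long bar in two. We show that it can always be trimmed to a persistence diagram that is Lipschitz in the filtering function, for the bottleneck distance and the supremum norm. The estimate holds everywhere and in every homological degree. Its constant is independent of the complex and of the sampling rate, and has the optimal order in the length of the time window and the noise tolerance. Trimming creates no bars, retains the bars that are robust to changes of the threshold, and has little effect away from the discontinuities. The trimmed diagram is semialgebraic, so stochastic subgradient descent on trimmed losses has the standard convergence guarantee. For untrimmed losses, where Ferrari, Bannwart and Biagetti left this guarantee open, we prove that it is false.

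## 1 Introduction

Persistent homology can be used on noisy data, and inside gradient-based learning, because its diagram is Lipschitz in the filtering function with a constant that does not depend on the complex (Cohen-Steiner et al., 2007; Carrière et al., 2021). For data evolving in time, the corresponding summary is zigzag persistent homology (Carlsson & de Silva, 2010). Ferrari et al. (2026) recently made it differentiable almost everywhere, by thresholding linearly interpolated filtering values.

They point out two things that are missing. The first is a general stability theorem. The known results compare zigzag modules that are already interleaved in time, or concern the levelset zigzag of a function on a fixed space. They do not control perturbations of the filtering values, under which the diagram jumps. The second, which results from the first, is a convergence guarantee for stochastic subgradient descent (SSD). Since the jumps are real, a stability theorem has to say which part of the diagram is stable.

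We construct such a part, the *trimmed diagram* (Section 3.1). The main tool is a family of functors from zigzag modules to ordinary persistence modules that send short bars to short bars. Theorem 3.4 shows that the trimmed diagram is globally Lipschitz, that its bars come from distinct bars of the zigzag diagram, and that it retains every robust family of bars. It approximates the zigzag diagram away from the discontinuities (Theorem 3.5), and its Lipschitz constant has the optimal order (Proposition 3.6). In Section 3.3 we settle the convergence question: SSD can cycle forever on an untrimmed loss (Theorem 3.7), and has the usual guarantee on trimmed losses (Theorem 3.8). Section 3.4 gives stable diagrams for dynamic metric spaces in all degrees. Earlier work is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Background

Section 2.1 sets up zigzag persistence in continuous time. Section 2.2 states the published results that we use. Throughout, $\mathcal D$ is the space of finite persistence diagrams, $d_B$ is the bottleneck distance, and diagonal points are ignored.

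### 2.1 Zigzag persistent homology

**Zigzag modules.** Fix a field, a degree $p$ and a time window $[0,T]$. A finite subset of $\mathbb R$ cuts the line into *cells*: its points and the remaining open intervals. A *zigzag module* $M$ assigns to each cell a finite-dimensional vector space, zero unless the cell lies in $[0,T]$. It also assigns a linear map from each open cell to each of its endpoints. We identify $M$ with its refinements by identity maps, and write $M_t$ for the space at time $t$. Morphisms are defined on common refinements.

By Gabriel's theorem, $M$ is a finite direct sum of interval modules $\mathbb I_I$, for a unique multiset of intervals $I\subseteq[0,T]$ called its *bars*. A bar has one of four *types*: $[a,b]$, $[a,b)$, $(a,b]$ or $(a,b)$. The endpoint pairs of the bars form the diagram of $M$.

**Filtering functions.** Let $K$ be a finite simplicial complex. A *filtering function* is a map $v:K\times[0,T]\to\mathbb R$ such that $v(\sigma,t)\ge v(\sigma',t)$ for $\sigma\subseteq\sigma'$, and every set $\{t:v(\sigma,t)>r\}$ is a finite union of intervals. Put
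$$K^r_t:=\big\{\sigma\in K:\ t\in\overline{\{t':v(\sigma,t')>r\}}\big\}.$$
These complexes are piecewise constant in $t$, and the complex at a time of change contains those on both sides. Hence $t\mapsto H_p(K_t^r)$ is a zigzag module $M^r=M^r(v)$. Inclusions give morphisms $M^r\to M^{r'}$ for $r\ge r'$. For a fixed threshold $\epsilon$, the *zigzag diagram* $D(v)$ is the diagram of $M^\epsilon$.

**Linear interpolation.** Let $T=N+1$. The space $FF_N(K)$ of Ferrari et al. (2026) consists of the filtering functions that are affine between consecutive integers and vanish at times $0$ and $T$. For $\epsilon>0$, their diagram $\mathrm{PH}_p(S(v))$ equals $D(v)$. Indeed, their Lemma C.5 allows simultaneous insertions to be performed before deletions. The filtration then passes through the union of consecutive complexes, which is $K^\epsilon_t$.

Their *exclusion set* at threshold $r>0$, denoted $\mathcal N_p(r)$, consists of the $v\in FF_N(K)$ for which one of the following holds:

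- **(E1)** a $p$-simplex has value $r$ at an integer time and larger values at both neighbouring integers;
- **(E2)** a $(p+1)$-simplex has value $r$ at an integer time and smaller values at both neighbouring integers;
- **(E3)** a simplex of dimension $p$ or $p+1$ has value $r$ at two consecutive integers.

They prove that $D$ is locally Lipschitz outside $\mathcal N_p(\epsilon)$, and exhibit discontinuities inside it.

### 2.2 Ordinary persistence and subgradient descent

An *ordinary* persistence module is a functor from $(\mathbb R,\le)$ to finite-dimensional vector spaces. It is a direct sum of interval modules, which we denote by $\mathbb J_c$ (Crawley-Boevey, 2015). We use two facts.

- **(P1)** If $C$ is a quotient of a submodule of $A$, then the bars of $C$ can be assigned injectively to bars of $A$ that contain them (Bauer & Lesnick, 2015, Theorem 4.2).
- **(P2)** If two modules are $u$-interleaved, then their diagrams are at bottleneck distance at most $u$ (Chazal et al., 2009; Bauer & Lesnick, 2015, Theorem 3.5).

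Let $\mathcal L:\mathbb R^d\to\mathbb R$ be differentiable almost everywhere. As in Ferrari et al. (2026), $\partial\mathcal L(\theta)$ is the convex hull of the limits of gradients at points tending to $\theta$, and $\theta$ is *critical* if $0\in\partial\mathcal L(\theta)$. SSD is the iteration
$$\theta_{k+1}=\theta_k-\gamma_k(g_k+\zeta_k),\qquad g_k\in\partial\mathcal L(\theta_k),\quad\gamma_k>0.$$

**Proposition 2.1** (Davis et al., 2020, Corollary 5.9). *Let $\mathcal L$ be locally Lipschitz and definable in an o-minimal structure. Assume that $\sum\gamma_k=\infty$, that $\sum\gamma_k^2<\infty$, and that the iterates are almost surely bounded. Assume that, given the past, $\zeta_k$ has mean zero and second moment bounded by a locally bounded function of $\theta_k$. Then almost surely $\mathcal L(\theta_k)$ converges and every limit point of $(\theta_k)$ is critical.*

## 3 Theoretical contributions

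### 3.1 Trimmed persistence diagrams

Fix a threshold $\epsilon\in\mathbb R$, a noise tolerance $\delta>0$ and a parameter $\kappa\in(0,1]$. The reader may take $\kappa=1$. Put $\Lambda:=(1+\kappa)T$.

To a bar $I$ of length $\ell=b-a$ we attach a half-open interval $e(I)\subseteq[0,\Lambda)$, its *code*. For each type, an affine *decoding* map recovers $(a,b)$ from the endpoints $(x,y)$ of the code.

| bar $I$ | code $e(I)$ | decoding of $(x,y)$ |
|---|---|---|
| $[a,b)$ | $[a,\ b)$ | $(x,\ y)$ |
| $(a,b]$ | $[T-b,\ T-a)$ | $(T-y,\ T-x)$ |
| $(a,b)$ | $[b,\ b+\kappa\ell)$ | $\big(x-\frac{y-x}{\kappa},\ x\big)$ |
| $[a,b]$ | $[\kappa T+a-\kappa\ell,\ \kappa T+a)$ | $\big(y-\kappa T,\ y-\kappa T+\frac{y-x}{\kappa}\big)$ |

The last two rows are the essential ones. Morphisms between closed bars, or between open bars, relate nested intervals. Morphisms between ordinary interval modules move both endpoints to the left. Recording one endpoint together with the length converts the first order into the second, and keeps short bars short.

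**Proposition 3.1.** *For each type $\tau$ there is an additive functor $E_\tau$ from zigzag modules to ordinary persistence modules, with $E_\tau(\mathbb I_I)=\mathbb J_{e(I)}$ if $I$ has type $\tau$ and $E_\tau(\mathbb I_I)=0$ otherwise.*

Write $A^r:=E_\tau(M^r)$. There are commuting structure maps $A^r_s\to A^{r'}_{s'}$ for $r\ge r'$ and $s\le s'$. We now let the threshold decrease slowly with $s$, along one line above $\epsilon$ and one line below it.

**Definition 3.2 (Trimmed diagram).** Let $r(s):=\epsilon-\delta s/\Lambda$. For each type $\tau$, define an ordinary persistence module $C=C^\tau(v)$ by
$$C_s:=\operatorname{im}\big(A_s^{\,r(s)+\delta}\to A_s^{\,r(s)}\big).$$
The *trimmed diagram* $\Phi(v)$ is the union, over the four types, of the decoded bars of $C^\tau(v)$.

By construction, $\Phi$ is additive under disjoint unions, and depends only on the modules $M^r$ with $|r-\epsilon|\le\delta$ and the maps between them.

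### 3.2 Stability

The following notion is the zigzag counterpart of a set of independent homology classes that persist from $\epsilon+\delta$ to $\epsilon-\delta$.

**Definition 3.3 (Robust family).** Let $\eta\ge0$. Intervals $I_1,\dots,I_n\subseteq[0,T]$ form an *$\eta$-robust family* for $v$ if there are intervals $J_i\subseteq[0,T]$ and morphisms
$$\bigoplus_i\mathbb I_{I_i}\longrightarrow M^{\epsilon+\delta}\longrightarrow M^{\epsilon-\delta}\longrightarrow\bigoplus_i\mathbb I_{J_i}$$
with the following properties. The middle map is induced by inclusion. Each $J_i$ has the type of $I_i$, and its endpoints are within $\eta$ of those of $I_i$. The composite is a direct sum of non-zero maps $\mathbb I_{I_i}\to\mathbb I_{J_i}$.

**Theorem 3.4 (Stability theorem).** *Let $v,w$ be filtering functions on any finite complex $K$, and let $p$ be any degree.*

1. ***Stability.*** *We have*
$$d_B\big(\Phi(v),\Phi(w)\big)\le\frac{6T}{\kappa\delta}\,\|v-w\|_\infty .$$
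*If $w(\sigma,\varphi(t))=v(\sigma,t)$ for an increasing homeomorphism $\varphi$ of $[0,T]$, then also $d_B(\Phi(v),\Phi(w))\le\frac9\kappa\|\varphi-\mathrm{id}\|_\infty$.*

2. ***No bar is created.*** *The bars of $\Phi(v)$ can be assigned injectively to bars of $D(v)$, so that a bar assigned to $(a,b)$ has length at most $\ell=b-a$ and lies in $[a-\kappa\ell,\ b+\kappa\ell]$.*

3. ***Robust bars are retained.*** *The members of an $\eta$-robust family that are longer than $6\eta/\kappa$ can be assigned injectively to bars of $\Phi(v)$ whose endpoints differ from theirs by at most $18\eta/\kappa$.*

Part 3 assumes nothing about the remaining bars. It therefore applies on a large complex, where some simplex is always close to causing a discontinuity. Parts 1 and 2 together give information about untrimmed diagrams: the long bars of $\Phi(v)$ force distinct long bars in $D(w)$ for every $w$ near $v$. Shortening every bar of $\Phi(v)$ by $\kappa T$ at both ends preserves part 1 and gives exact containment in part 2.

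Away from the exclusion set, trimming has little effect.

**Theorem 3.5.** *Let $v\in FF_N(K)$ and $0<\delta<\epsilon$. Assume $v\notin\mathcal N_p(r)$ for all $r\in[\epsilon-\delta,\epsilon+\delta]$. Let $\mu>0$ be the least absolute slope among the affine pieces of the functions $v(\sigma,\cdot)$, $\dim\sigma\in\{p,p+1\}$, that take a value in this band. Then*
$$d_B\big(\Phi(v),D(v)\big)\le\frac{18\,\delta}{\kappa\mu}.$$
*In particular, for every $v\notin\mathcal N_p(\epsilon)$ this distance is $O(\delta)$ as $\delta\to0$.*

**Proposition 3.6 (Optimality).** *Let $K$ be a vertex, $p=0$, $N\ge3$ odd and $0<\delta<\epsilon$. Suppose a map $FF_N(K)\to\mathcal D$ satisfies the estimate of Theorem 3.5 with some constant in place of $18/\kappa$. Then its Lipschitz constant is at least $T/(8\delta)$.*

### 3.3 Objective optimization

Without trimming, the gradient of a zigzag loss can approximate any vector field. This happens already for affine parametrizations and for $L_2(D):=\sum_{(a,b)\in D}(b-a)^2$, the lifetime loss of Ferrari et al. (2026) with zero tolerance.

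**Theorem 3.7.** *Let $\epsilon=1$ and $p=0$.*

1. *Let $X:\mathbb R^d\to\mathbb R^d$ be continuous, $B\subset\mathbb R^d$ compact and $\eta>0$. There are a complex $K$ and an affine map $G:\mathbb R^d\to FF_3(K)$ such that $\mathcal L=L_2\circ D\circ G$ satisfies $\|g-X(\theta)\|\le\eta$ for all $\theta\in B$ and $g\in\partial\mathcal L(\theta)$.*

2. *There is a loss of this form on $\mathbb R^2$ with the following property. Run SSD from the unit circle, with independent centred Gaussian noise of fixed variance and $\gamma_k=c(1+k)^{-\alpha}$, where $\frac12<\alpha\le1$. With probability tending to $1$ as $c\to0$, the iterates are bounded, $\mathcal L(\theta_k)$ does not converge, and no limit point is critical. With zero noise and small $c$, this holds surely.*

Trimming restores the guarantee. Let $Q_k:\mathbb R^{2k}\to\mathcal D$ send a list of $k$ points to the corresponding multiset.

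**Theorem 3.8.**

1. *For each $K$ and $N$ there are an integer $m$ and a semialgebraic map $\widetilde\Phi:FF_N(K)\to\mathbb R^{2m}$ with $\Phi=Q_m\circ\widetilde\Phi$. The diagram $\Phi(v)$ can be computed with a number of real and field operations polynomial in $N|K|$.*

2. *Let $G:\mathbb R^d\to FF_N(K)$, and let $L:\mathbb R^d\times\mathcal D\to\mathbb R$ be unaffected by diagonal points. Suppose that $G$ and all the maps $(\theta,z)\mapsto L(\theta,Q_k(z))$ are locally Lipschitz and definable in one o-minimal structure. Then*
$$\mathcal L(\theta):=L\big(\theta,\Phi(G(\theta))\big)$$
*is locally Lipschitz on all of $\mathbb R^d$ and definable. Hence Proposition 2.1 applies to $\mathcal L$, and to finite sums of such losses.*

Definable maps are $C^1$ outside a closed null set. So $\Phi\circ G$ is differentiable almost everywhere in the sense of Leygonie et al. (2022), with lift $\widetilde\Phi\circ G$. The upper-star and Vietoris–Rips extensions of Ferrari et al. (2026) are Lipschitz and semialgebraic, so both may be used in $G$.

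### 3.4 Applications

**Dynamic metric spaces.** Let $X$ be a finite set with pseudometrics $d^X_t$, $t\in[0,T]$. Assume that $v_X(\sigma,t):=-\operatorname{diam}_t\sigma$ is a filtering function on the full simplex on $X$. Then $D(v_X)$ is the Vietoris–Rips zigzag diagram at scale $-\epsilon$. For two such spaces, put
$$\operatorname{dis}(X,Y):=\min_\Gamma\ \sup_t\ \max_{(x,y),(x',y')\in\Gamma}\big|d_t^X(x,x')-d_t^Y(y,y')\big|,$$
where $\Gamma$ ranges over correspondences between $X$ and $Y$.

**Corollary 3.9.** *In every degree, $d_B(\Phi(v_X),\Phi(v_Y))\le\frac{6T}{\kappa\delta}\operatorname{dis}(X,Y)$, whatever the numbers of points.*

**Sampling in time.** Suppose the filtering values have modulus of continuity $\psi$ in $t$. A linear interpolation with mesh $\Delta$ is within $\psi(\Delta)$ of them. By Theorem 3.4, meshes $\Delta$ and $\Delta'$ give trimmed diagrams at distance at most $\frac{6T}{\kappa\delta}(\psi(\Delta)+\psi(\Delta'))$. The sampled diagrams are therefore Cauchy at every threshold, even if the values cross it infinitely often.

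## 4 Example

We compute $\Phi$ across the basic discontinuity, a bar that is cut in two. Let $K$ be a vertex, $p=0$, $T=3$ and $\kappa=1$. Let $v$ equal $\epsilon+2\delta$ on $[0,1]\cup[2,3]$ and $\epsilon+\delta z/6$ on $(1,2)$. At $z=0$, the diagram $D(v)$ jumps from $\{(0,1),(2,3)\}$ to $\{(0,3)\}$.

The closed bars $[0,1]$, $[2,3]$, $[0,3]$ have codes $[2,3)$, $[4,5)$, $[0,3)$. The upper line in Definition 3.2 sees the merged bar for $s>6-z$, and the lower line sees it for $s>-z$. Taking images and decoding gives:

| range of $z$ | $\Phi(v)$ |
|---|---|
| $z\le-5$ | $(0,1),\ (2,3)$ |
| $-5\le z\le-4$ | $(0,1),\ (-z-3,\,-2z-7)$ |
| $-4\le z\le4$ | $(0,1)$ |
| $4\le z\le6$ | $(0,\,z-3)$ |
| $6\le z$ | $(0,3)$ |

The second bar shrinks to the diagonal before the gap closes, and the first grows afterwards.

## 5 Conclusions

Every zigzag diagram of a time-dependent filtering function can be trimmed to a diagram that is Lipschitz in that function and retains the robust bars. The constant does not depend on the complex. This gives zigzag-based learning the convergence guarantee known for ordinary persistence, and Theorem 3.7 shows that the untrimmed pipeline cannot have it.

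The results have three limits. The guarantee concerns critical points of the trimmed loss. A bar whose type changes within the band of thresholds need not be retained. Finally, we have neither optimized the algorithm of Theorem 3.8 nor tested it experimentally.

## A Related work

**Stability of zigzag persistence.** Carlsson et al. (2009) prove stability for the levelset zigzag of a function on a fixed space. Botnan & Lesnick (2018) and Bjerkevik (2021) prove algebraic stability for interleavings in time. We take from them the separate treatment of the four types. Our proof of Theorem 3.4(3) adapts Bjerkevik's combination of a triangular matrix with Hall's theorem. Kim & Mémoli (2017) prove a stability theorem for perturbations in time in degree zero, and show that it fails in higher degrees. These results do not bound the change of $D(v)$ in terms of the change of $v$. The local estimate of Ferrari et al. (2026) does, but only outside $\mathcal N_p(\epsilon)$.

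**Stable summaries of time-varying data.** Stable invariants of time and threshold together include the rank invariants of Kim & Mémoli (2021), and the landscapes of Flammer & Hüper (2024) and Dey & Samaga (2025). Bendich et al. (2020) stabilize real-valued outputs by averaging over perturbations. These outputs are functions or numbers. The trimmed diagram is a barcode of lifetimes whose bars correspond to zigzag bars, so losses written for zigzag diagrams apply to it unchanged.

**Ingredients of the construction.** Restriction to lines of non-zero slope is a standard source of stability in multiparameter persistence (Cerri et al., 2013). The use of an image between two bounds to extract part of a barcode is developed by Chubet et al. (2022), building on Bauer & Lesnick (2015). Both tools require ordinary persistence modules. Zigzag persistence has been converted to ordinary persistence through extended persistence (Carlsson et al., 2009; Dey & Hou, 2022) and through derived equivalences (Hiraoka et al., 2020). Those conversions can turn a short closed bar into a long bar, so shortening the converted bar can lengthen the original. The functors of Proposition 3.1 avoid this, which is what makes Theorem 3.4(2) possible.

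**Optimization.** Carrière et al. (2021) derive convergence for ordinary persistence from stability and definability, and Theorem 3.8(2) follows their route. Gradients taken piece by piece are known to miss the contribution of jumps (Lee et al., 2018). Theorem 3.7 shows that for zigzag losses the resulting vector field is essentially arbitrary.

## B Theoretical details

We identify a code $[x,y)$ with the point $(x,y)$, and order such points coordinatewise. For $c'\le c$, the *canonical map* $\mathbb J_c\to\mathbb J_{c'}$ is the identity on $c\cap c'$ and zero elsewhere. If $c''\le c'\le c$ then $c\cap c''\subseteq c'$, so a composite of canonical maps is canonical.

The table in Section 3.1 gives two estimates.

- **(C1)** Moving the endpoints of a bar by at most $\eta$ moves those of its code by at most $(1+2\kappa)\eta\le3\eta$.
- **(C2)** Decoding preserves the diagonal and is Lipschitz for the supremum norm with constant $1+2/\kappa\le3/\kappa$. It therefore multiplies bottleneck distances by at most $3/\kappa$.

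### B.1 Proofs of Section 3.1

A morphism $\mathbb I_I\to\mathbb I_J$ is multiplication by a single scalar on the connected set $I\cap J$. A morphism $f$ between sums of interval modules is thus a matrix $(f_{JI})$, where we set $f_{JI}=0$ if $I\cap J=\emptyset$.

**Lemma B.1.** *Suppose there is a non-zero morphism $\mathbb I_I\to\mathbb I_J$. Then an end that is open in $I$ is open in $J$. If $I$ and $J$ have the same type, then from $I$ to $J$ closed ends move weakly outward and open ends move weakly inward. In that case $e(J)\le e(I)$.*

*Proof.* The set $I\cap J$ is non-empty. Commutation with the arrows from open cells to their endpoints shows that it is open in $I$ and closed in $J$. Let $b_I,b_J$ be the right endpoints.

If $J$ is closed on the right, then $b_I\le b_J$, since otherwise $I\cap J$ is not open in $I$ at $b_J$. If $I$ is open on the right, then $b_I\notin J$, since otherwise $I\cap J$ is not closed in $J$; hence $b_J\le b_I$. The two cases cannot occur together, as they would give $b_I=b_J\in J$. Left ends are symmetric. The last assertion is read off the table. ∎

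*Proof of Proposition 3.1.* Every zigzag module is isomorphic to a sum of interval modules, so it suffices to define $E_\tau$ on such sums. For $I,J$ of type $\tau$, let the $(J,I)$ entry of $E_\tau(f)$ be $f_{JI}$ times the canonical map $\mathbb J_{e(I)}\to\mathbb J_{e(J)}$. By Lemma B.1, this map exists whenever $f_{JI}\ne0$. The rule is linear and preserves identities.

To check composition, let $I,L$ have type $\tau$, and suppose $g_{LJ}f_{JI}\neq0$. By Lemma B.1, $J$ has type $\tau$, and its endpoints lie between those of $I$ and $L$. Hence $I\cap L\subseteq J$.

If $I\cap L\ne\emptyset$, evaluation at a point of $I\cap L$ gives $(gf)_{LI}=\sum_Jg_{LJ}f_{JI}$, and only bars of type $\tau$ contribute. The $(L,I)$ entries of $E_\tau(gf)$ and $E_\tau(g)E_\tau(f)$ then agree.

If $I\cap L=\emptyset$, a non-zero product forces $\tau$ to be a half-open type, because for the other types $I$ and $L$ would be nested. Then $e(I)\cap e(L)=\emptyset$, and both entries vanish. ∎

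### B.2 Proof of Theorem 3.4

It suffices to treat one type $\tau$ at a time. Put $P^+_s:=A_s^{r(s)+\delta}$ and $P^-_s:=A_s^{r(s)}$. These are ordinary persistence modules, because $r(s)$ decreases. For $s\in[0,\Lambda]$ we have
$$\epsilon+\delta\ge r(s)+\delta\ge\epsilon\ge r(s)\ge\epsilon-\delta,$$
and for other $s$ all the spaces $A^r_s$ vanish. We obtain morphisms
$$A^{\epsilon+\delta}\to P^+\to A^\epsilon\to P^-\to A^{\epsilon-\delta},\qquad C=\operatorname{im}(P^+\to P^-).\tag{1}$$

**Part 1.** Suppose that, for some $u\ge0$ and $h=\delta u/\Lambda$, there are maps
$$A^r_s(v)\to A^{r-h}_{s+u}(w),\qquad A^r_s(w)\to A^{r-h}_{s+u}(v)\tag{2}$$
that commute with the structure maps, and whose composites are structure maps. Since $r(s+u)=r(s)-h$, they give compatible $u$-interleavings of the modules $P^+$ and of the modules $P^-$. These induce a $u$-interleaving of the images. By (P2) and (C2), the decoded diagrams are within $3u/\kappa$.

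Let $h=\|v-w\|_\infty$. Then $K_t^r(v)\subseteq K_t^{r-h}(w)$, and the same holds with $v$ and $w$ exchanged. Apply $H_p$ and $E_\tau$, and compose with the structure map from $s$ to $s+u$, where $u=\Lambda h/\delta\le2Th/\delta$. This gives (2), and hence the first estimate.

For the second estimate, let $u=3\|\varphi-\mathrm{id}\|_\infty$. The bars of $M^r(w)$ are the images $\varphi(I)$ of the bars of $M^r(v)$, and the maps between thresholds have the same matrices. By (C1),
$$e(\varphi(I))-(u,u)\le e(I)\qquad\text{and}\qquad e(I)-(u,u)\le e(\varphi(I)).$$
Canonical maps therefore give $A_s^r(v)\to A^r_{s+u}(w)$ and $A_s^r(w)\to A^r_{s+u}(v)$. The required diagrams commute, because composites of canonical maps are canonical. Lowering the threshold by $h=\delta u/\Lambda$ gives (2).

**Part 2.** By (1), $C$ is a quotient of the submodule $\operatorname{im}(P^+\to A^\epsilon)$ of $A^\epsilon$. By (P1), its bars are assigned injectively to codes of bars of $M^\epsilon$ that contain them. In particular, $\Phi(v)$ is finite.

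Let a bar of $C$ have endpoints $x\le y$ and lie in the code of a bar with endpoints $a,b$. For the half-open types, its decoding lies in $[a,b]$. For the other two types, its decoding has length $(y-x)/\kappa\le\ell$. In the open case, the right endpoint $x$ lies in $[b,b+\kappa\ell]$. In the closed case, the left endpoint $y-\kappa T$ lies in $[a-\kappa\ell,a]$. The claim follows in all cases.

**Part 3.** A subfamily of a robust family is robust, so we keep only the members of type $\tau$ that are longer than $6\eta/\kappa$. Put
$$\omega:=3\eta,\qquad c_i=(x_i,y_i):=e(I_i),\qquad c_i':=c_i-(\omega,\omega).$$
Then $y_i-x_i>2\omega$. By (C1) and Lemma B.1, $c_i'\le e(J_i)\le c_i$.

Apply $E_\tau$ to the morphisms of Definition 3.3. Factor the middle map through $C$ using (1), and compose with the canonical maps $\mathbb J_{e(J_i)}\to\mathbb J_{c_i'}$. We get
$$\bigoplus_i\mathbb J_{c_i}\xrightarrow{\ \alpha\ }C\xrightarrow{\ \beta\ }\bigoplus_i\mathbb J_{c_i'},$$
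where $\beta\alpha$ is diagonal with non-zero diagonal entries. Decompose $C$ into bars $L$. A non-zero map between ordinary interval modules moves both endpoints weakly to the left. So $\beta_{jL}\alpha_{Li}\ne0$ implies $c_j'\le L\le c_i$, where we compare endpoints.

Let $Z$ be a set of indices. Let $\mathcal B(Z)$ be the set of bars $L$ whose endpoints are within $2\omega$ of those of some $c_i$ with $i\in Z$. Consider the matrix
$$W_{ji}:=\sum_{L\in\mathcal B(Z)}\beta_{jL}\alpha_{Li},\qquad i,j\in Z.$$
Its rank is at most $|\mathcal B(Z)|$.

Suppose $x_j+y_j\ge x_i+y_i$, and let $L$ be any bar of $C$ with $\beta_{jL}\alpha_{Li}\ne0$. We have $c'_j\le L\le c_i$, and the coordinate sum of $c_j'$ is at least $x_i+y_i-2\omega$. Hence both $L$ and $c_j'$ are within $2\omega$ of $c_i$. In particular $L\in\mathcal B(Z)$. Moreover, any $s$ with $x_i<s<y_i-2\omega$ lies in $c_i$, in $c_j'$ and in every such $L$. Evaluating at $s$ gives $W_{ji}=(\beta\alpha)_{ji}$. If no such $L$ exists, both sides are zero.

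After sorting the indices by $x_i+y_i$, the matrix $W$ is therefore triangular with non-zero diagonal. Thus $|\mathcal B(Z)|\ge|Z|$ for every $Z$. Hall's theorem assigns to the $c_i$ distinct bars of $C$ within $2\omega=6\eta$. By (C2), the decoded bars are within $18\eta/\kappa$ of the $I_i$. The argument only uses bars $L$ that contain $(x_i,y_i-2\omega)$, so we may restrict to these, and the assigned bars have positive length. ∎

### B.3 Proofs of Theorem 3.5 and Proposition 3.6

Call a simplex *relevant* if it has dimension $p$ or $p+1$. The spaces $H_p(K^r_t)$ and the maps between them depend only on relevant simplices. An ordinary module is *$u$-trivial* if all its structure maps from $s$ to $s+u$ vanish.

**Lemma B.2.** *Under the hypotheses of Theorem 3.5, fix a type $\tau$ and a threshold $r$ in the band. Let $r'$ lie in the band, with $h=|r-r'|$ small enough. Let $f$ be the morphism between $M^r$ and $M^{r'}$. Then the kernel and the cokernel of $E_\tau(f)$ are $u$-trivial for every $u>6h/\mu$.*

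*Proof.* **Step 1 (windows).** By (E3), there are finitely many times $z_1<\dots<z_n$ at which a relevant simplex has value $r$. If there are none, both modules vanish for small $h$. Otherwise choose
$$0=t_0<z_1<t_1<\dots<z_n<t_n=T.$$
For small $h$, the *window* $[z_i-h/\mu,\ z_i+h/\mu]$ lies in $(t_{i-1},t_i)$. Also, every affine piece that takes a value between $r$ and $r'$ takes the value $r$. By the definition of $\mu$, outside the windows the same relevant simplices are present at both thresholds, and they are locally constant in time. Hence all endpoints of bars of $M^r$ and $M^{r'}$ lie in windows.

On $[t_{i-1},t_i]$, a relevant simplex can have value $r$ only at $z_i$. By (E1), a $p$-simplex that is above $r$ at both ends is above $r$ throughout. By (E2), a $(p+1)$-simplex that is below $r$ at both ends is below $r$ throughout. For small $h$, the following therefore hold at both thresholds.

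- (a) A $p$-simplex present at $t_{i-1}$ and at $t_i$ is present on all of $[t_{i-1},t_i]$.
- (b) A $(p+1)$-simplex present somewhere in $[t_{i-1},t_i]$ is present at $t_{i-1}$ or at $t_i$.

**Step 2 (linear relations).** For a zigzag module $M$, let $R_i(M)\subseteq M_{t_{i-1}}\oplus M_{t_i}$ consist of the pairs that extend to a family of vectors over $[t_{i-1},t_i]$ compatible with all arrows. Let $R(M)$ be the finite zigzag
$$M_{t_0}\leftarrow R_1(M)\to M_{t_1}\leftarrow\dots\to M_{t_n}.$$
This defines an additive functor $R$.

We claim that, at both thresholds, $R_i$ consists of the pairs $([\xi],[\xi])$ with $\xi$ a $p$-cycle of $K_{t_{i-1}}\cap K_{t_i}$. These pairs belong to $R_i$ by (a). Conversely, let $([\xi],[\xi'])\in R_i$. Then $\xi-\xi'$ bounds a chain of simplices that are present somewhere in $[t_{i-1},t_i]$. By (b), $\xi-\xi'=\partial c+\partial c'$ with $c$ in $K_{t_{i-1}}$ and $c'$ in $K_{t_i}$. The cycle $\xi-\partial c=\xi'+\partial c'$ lies in both complexes and represents both classes. This proves the claim, and shows that $R(f)$ is an isomorphism.

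**Step 3 (diagonal blocks).** The *class* of a bar is its type together with the indices $i\le j$ of the windows containing its endpoints. Call the class *long* if $i<j$.

If the class of $I$ is not long, then $R(\mathbb I_I)=0$. If it is long, then $R(\mathbb I_I)$ is an interval module. It is supported on the nodes from $t_i$ to $t_{j-1}$, together with $R_i$ exactly when the left end is open, and $R_j$ exactly when the right end is open. So it depends only on the class, and determines the class.

An endomorphism of an interval module that factors through a non-isomorphic interval module is zero. The diagonal blocks of $R(f)^{-1}$ therefore invert those of $R(f)$. Hence, for each long class, the block of $(f_{JI})$ on the bars of that class is square and invertible.

**Step 4 (supports).** Let $Y$ be the finite set of code endpoints obtained by applying the formulas of type $\tau$ to the pairs $(z_i,z_j)$ with $i\le j$. Let $s$ be at distance more than $3h/\mu$ from $Y$. By (C1), for a bar $I$ of type $\tau$, the condition $s\in e(I)$ depends only on the class of $I$, and it fails unless the class is long.

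So $E_\tau(f)_s$ is the submatrix of $(f_{JI})$ on a set of long classes. By Lemma B.1, a non-zero entry moves each of the two window indices in a fixed direction. The submatrix is thus block triangular, and by Step 3 it is invertible.

The kernel and the cokernel are therefore supported within $3h/\mu$ of $Y$. For small $h$, this set is a disjoint union of closed intervals of length $6h/\mu$. A structure map of greater length passes through a zero space. ∎

*Proof of Theorem 3.5.* If no relevant piece meets the band, both diagrams are empty. Otherwise, use compactness to divide each half of the band into finitely many steps to which Lemma B.2 applies. Triviality constants of kernels add under composition, and so do those of cokernels. Hence, for every $u>6\delta/\mu$, the map $A^{\epsilon+\delta}\to A^\epsilon$ has $u$-trivial cokernel, and the map $A^\epsilon\to A^{\epsilon-\delta}$ has $u$-trivial kernel.

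Put $U:=\operatorname{im}(P^+\to A^\epsilon)$ and $V:=\ker(A^\epsilon\to P^-)$, so that $C\cong U/(U\cap V)$. By (1), the structure map $A^\epsilon_s\to A^\epsilon_{s+u}$ has image in $U_{s+u}$ and vanishes on $V_s$. It therefore induces maps $A_s^\epsilon\to C_{s+u}$ and $C_s\to A^\epsilon_{s+u}$, which form a $u$-interleaving. The decoded bars of $A^\epsilon$ are the bars of type $\tau$ of $M^\epsilon$. The estimate follows from (P2) and (C2).

Finally, a given $v$ belongs to $\mathcal N_p(r)$ for only finitely many $r$, and $\mu$ does not decrease as $\delta$ decreases. This gives the last assertion. ∎

*Proof of Proposition 3.6.* Let $v_\pm$ take the value $\epsilon\pm2\delta$ at time $T/2$, and a large value $H$ at all other integers in $[1,N]$. Both satisfy the hypotheses of Theorem 3.5, with $\mu\to\infty$ as $H\to\infty$. The images of $v_+$ and $v_-$ therefore have the same limits as $D(v_+)$ and $D(v_-)$, namely
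$$\{(0,T)\}\qquad\text{and}\qquad\{(0,T/2),\ (T/2,T)\}.$$
These diagrams are at distance $T/2$, while $\|v_+-v_-\|_\infty=4\delta$. ∎

### B.4 Proofs of Section 3.3

*Proof of Theorem 3.7.* **Part 1.** We work on a closed ball containing $B$ in its interior. Let $u\in\mathbb R^d$, let $q:\mathbb R^d\to\mathbb R$ be affine, and let $\lambda>0$ be small. Consider an isolated vertex with values
$$(0,\ a,\ 1+\lambda^2q(\theta),\ a,\ 0),\qquad a:=2+\lambda\langle u,\theta\rangle.$$
Put $x:=2-1/a$ and $y:=-\lambda^2q/(a-1-\lambda^2q)$. For $q\ge0$, the vertex gives one bar of length $2x$. For $q<0$, it gives two bars of length $x-y$. Its contribution to the loss is $4x^2$ or $2(x-y)^2$ accordingly.

We have $x=\frac32+O(\lambda)$ and $\nabla x=\frac14\lambda u+O(\lambda^2)$, while $y$ and $\nabla y$ are $O(\lambda^2)$. On either side of $\{q=0\}$, the contribution and its gradient are thus
$$\tfrac92(1+\mathbf 1_{q\ge0})+O(\lambda)\qquad\text{and}\qquad\tfrac32\lambda(1+\mathbf 1_{q\ge0})\,u+O(\lambda^2).\tag{3}$$
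Add a second vertex, built from $-u$ and $q\equiv-1$. Take $n$ copies of this pair, with $\lambda=2/(3n)$. The total gradient is $\mathbf 1_{q\ge0}\,u+O(1/n)$.

Finite sums $\sum_j\mathbf 1_{q_j\ge0}\,u_j$ approximate $X$ uniformly on the ball. Indeed, the functions $e^{\langle w,\theta\rangle}$ span a dense subspace by the Stone–Weierstrass theorem, and each is a uniform limit of step functions of $\langle w,\theta\rangle$. A disjoint union of the vertices above therefore gives $\|\nabla\mathcal L-X\|\le\eta$ off a finite union of hyperplanes.

Suppose $\mathcal L$ is differentiable at a point of one of these hyperplanes. On an adjacent open cell of the arrangement, $\mathcal L$ agrees with a function that is smooth near the point. The two functions then have the same gradient at the point, so the bound holds there too. It passes to limits and to convex hulls.

**Part 2.** Let $Y(\theta):=\theta^\perp+(1-\|\theta\|^2)\theta$, where $\theta^\perp$ is $\theta$ rotated by a right angle. Apply Part 1 to $X=-Y$ on the disc $B$ of radius $2$, with accuracy $\eta/2$ for a small absolute constant $\eta<1/4$.

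Next add many vertices with $u=0$ and $q$ equal to the first coordinate, and then choose their $\lambda$ small. By (3), we can arrange that the accuracy is $\eta$, and that all values of $\mathcal L$ on the open right half of $B$ exceed all values on the open left half by at least $1$.

Let $S_k:=\sum_{j<k}\gamma_j\zeta_j$. By Kolmogorov's maximal inequality, the event $\sup_k\|S_k\|\le\eta$ has probability $1-O(c^2)$. On this event, put $y_k:=\theta_k+S_k$. As long as $\frac12\le\|y_k\|\le\frac32$, we have
$$y_{k+1}=y_k+\gamma_k\big(Y(y_k)+O(\eta)\big),$$
with an absolute implied constant.

For small $\eta$ and $c$, each step is shorter than $\frac14$. The norm increases when it lies in $[\frac12,\frac34]$ and decreases when it lies in $[\frac54,\frac32]$. The polar angle increases by an amount between $\gamma_k/2$ and $2\gamma_k$. So $y_k$ stays in the annulus and winds around it infinitely often.

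Consequently $\theta_k$ visits both halves of $B$ infinitely often, and $\mathcal L(\theta_k)$ does not converge. Every limit point $\theta$ lies in $B$ and satisfies $\|Y(\theta)\|\ge\|\theta\|\ge\frac14>\eta$. Hence $0\notin\partial\mathcal L(\theta)$. ∎

*Proof of Theorem 3.8.* **Part 1.** Given $v\in FF_N(K)$ and $r\ge r'$, mark the integers in $[0,T]$ and the times at which an affine piece strictly crosses $r$ or $r'$. Partition the triples $(v,r,r')$ by the signs of all $v(\sigma,k)-r$ and $v(\sigma,k)-r'$ with $k$ an integer, and by the order of the marked times, including ties. This partition is finite and semialgebraic.

On each part, the two sequences of complexes over the cells cut out by the marked times are constant. We may therefore fix decompositions of $M^r$ and $M^{r'}$, and the matrix $(f_{JI})$ of the morphism between them. Only the endpoints of the bars vary. They are marked times, and hence rational functions of $(v,r,r')$.

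Fix a type $\tau$ and $s<s'$. Take $r=r(s)+\delta$ and $r'=r(s')$. Then
$$\mathrm{rk}_v(s,s'):=\operatorname{rank}(C_s\to C_{s'})=\operatorname{rank}\big(A_s^r\to A_{s'}^{r'}\big).$$
This is the rank of the submatrix of $(f_{JI})$ on the bars of type $\tau$ with $s\in e(I)$ and $s'\in e(J)$. So $\mathrm{rk}_v(s,s')$ is semialgebraic in $(v,s,s')$.

By Theorem 3.4(2), the number of bars of $C$ is bounded in terms of $K$ and $N$. List the endpoint pairs $(x_i,y_i)$ with $x_i<y_i$ in lexicographic order. This is the unique sorted list such that
$$\mathrm{rk}_v(s,s')=\#\{i:\ x_i<s,\ s'<y_i\}$$
for all $s<s'$ different from its entries. By the Tarski–Seidenberg theorem, the list is semialgebraic in $v$. Decoding the four lists and padding with diagonal points gives $\widetilde\Phi$.

For fixed $v$, every marked time is an affine function of $s$ or of $s'$. Every code endpoint is a fixed affine combination of two marked times. So $\mathrm{rk}_v$ is constant on the faces of an arrangement of polynomially many lines in the $(s,s')$-plane. Each $x_i$ is the coordinate of a vertical line of this arrangement, and each $y_i$ that of a horizontal line, because the rank jumps there. The multiplicity of each candidate pair follows by inclusion–exclusion from four values of $\mathrm{rk}_v$. Each value is computed in polynomial time, by finding interval bases (Carlsson & de Silva, 2010) and performing Gaussian elimination.

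**Part 2.** Definability follows from Part 1 by composition. By Theorem 3.4(2), all points of $\Phi(v)$ lie in $[-T,2T]^2$. Consider two diagrams in this square with at most $m$ points each. After padding with diagonal points, an optimal matching writes them as $Q_{2m}(z)$ and $Q_{2m}(z')$, where $z,z'\in[-T,2T]^{4m}$ and $\|z-z'\|_\infty$ is their bottleneck distance.

Hence, for $\theta$ in a compact set, $L$ is Lipschitz in $\theta$ and in such diagrams. Theorem 3.4(1) and the local Lipschitz continuity of $G$ complete the proof. ∎

### B.5 Proofs of Section 3.4

*Proof of Corollary 3.9.* We use the contiguity argument of Chazal et al. (2014). Let $h=\operatorname{dis}(X,Y)$, and choose maps $f:X\to Y$ and $g:Y\to X$ subordinate to an optimal correspondence. For all $\sigma$ and $t$,
$$\operatorname{diam}_tf(\sigma)\le\operatorname{diam}_t\sigma+h,\qquad\operatorname{diam}_t\big(\sigma\cup gf(\sigma)\big)\le\operatorname{diam}_t\sigma+2h.$$
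The resulting inclusions between sets of times pass to closures. So $f$ defines simplicial maps $K_t^r(v_X)\to K_t^{r-h}(v_Y)$ that commute with all inclusions. Moreover, $gf$ is contiguous to the inclusion $K^r_t(v_X)\subseteq K_t^{r-2h}(v_X)$. The same holds with $X$ and $Y$ exchanged.

Applying $H_p$ and $E_\tau$, and shifting $s$ by $u=\Lambda h/\delta$, gives the maps (2). The estimate follows as in Theorem 3.4(1). ∎
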